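# The Price of Determinism in Distributed Multiview Representation Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed multiview representation learning, $K$ clients encode their views separately, and the generalization error is bounded through the Minimum Description Length (MDL) of the latent variables. We ask whether the encoders need to be noisy. A single encoder with description length $r$ per sample can be replaced by an equally accurate quantizer at a logarithmic extra cost. We show that this fails for non-communicating encoders. For $1/K\lesssim r\lesssim K$, the worst-case description length of quantizers is of order $\sqrt{Kr}$, even if they are allowed a constant increase in risk. In particular, there are tasks on which the MDL bound vanishes for accurate Gaussian encoders and is vacuous for all accurate deterministic ones. With two classes, the answer depends on the structure of the prior. Under a joint prior, such as a Gaussian product mixture, quantization can increase the description length exponentially. Under marginal-only priors the increase is at most quadratic, whatever the number of views, and the quadratic order is attained.

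## I. Introduction

The generalization error of an encoder-decoder model can be controlled by the number of nats needed to describe its latent variables. This approach builds on the PAC-MDL bounds of [4]. It was developed for stochastic encoders in [2], [3] and for vector-quantized ones in [7]. Both kinds of encoder are widely used: the variational information bottleneck (VIB) [5] compresses by adding noise, whereas VQ-VAE [6] and the deterministic information bottleneck [8] compress by rounding.

For one encoder, the choice has little effect on the description length. Noise can be strictly better [16], but its advantage is limited by one-shot channel simulation [9], [10] and the strong functional representation lemma [11]. These results express any channel of mutual information $r$ as a mixture of quantizers of average entropy $r+\log(r+1)+O(1)$. The asymptotically optimal constant was recently determined in [12]; see also [13].

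Sefidgaran, Krasnowski and Zaidi [1] extended the MDL approach to $K$ clients that observe different views and cannot communicate. They distinguish *marginal-only* priors, which describe each view separately, from *joint* priors, which discount cross-view redundancy. Their regularizers are designed for Gaussian encoders. This suggests two questions: (i) can noisy distributed encoders always be replaced by quantizers of comparable risk and description length? and (ii) does the answer depend on which kind of prior is used?

Existing results do not settle either question. Applying the single-encoder results view by view, with the Poisson matching lemma [14] to account for the other views, leaves an overhead of order $K$. In communication complexity, Kozachinskiy [15] converts a private-coin protocol with information $r$ and $b$ communicated bits into a public-coin protocol with information $O(\sqrt{rb})$. This gives nothing for continuous latent variables. Lower bounds for simulating a prescribed channel do not apply either, since a learner may use entirely different encoders. Exponential gaps between information and communication are known for protocols with many rounds of interaction [17], whereas here each client speaks once and hears nothing.

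**Contributions.** Let $r$ be the per-sample description length of the noisy encoders.

- **The worst-case price.** Every learning algorithm can be derandomized, with unchanged training and test risks, at description length $O(r+\sqrt{Kr})$ (Theorem 3). A matching lower bound holds against all deterministic encoders of risk at most $1/4$ and all data-dependent symmetric priors (Theorem 4).

- **Noise can be necessary for a non-vacuous bound.** On a task with polynomially many classes and samples, scalar Gaussian encoders have vanishing risk and a vanishing MDL bound. The same bound diverges for every accurate system of quantizers.

- **Joint versus marginal-only priors.** With two classes and a joint prior, the price can be $e^{\Omega(r)}$. With two classes and marginal-only priors, it is $O(1+r^2)$ for any fixed tolerance on the risk, independently of $K$ and of the dependence among the views (Theorem 6). The same holds for the per-view VIB penalty with any number of classes. The exponent $2$ is optimal (Theorem 7).

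**Notations.** We write $[n]=\{1,\dots,n\}$. Logarithms are natural, $H$ is entropy, $I$ is mutual information, and $D$ is the Kullback-Leibler divergence. The Hellinger distance is $h(P,Q)=\|\sqrt p-\sqrt q\|_2$. We use the standard inequalities
$$
\mathrm{TV}\le h,\qquad h^2\le D,\qquad h^2\Big(\bigotimes_kP_k,\bigotimes_kQ_k\Big)\le\sum_kh^2(P_k,Q_k). \tag{1}
$$

## II. Problem setup

We use the classification setup of [1].

**Data.** A sample $(X,Y)\sim\mu$ consists of views $X=(X_1,\dots,X_K)$ and a label $Y\in[C]$. The views may be arbitrarily dependent. Their alphabets are finite, but none of our theorems depends on the alphabet sizes. The training set $S$ and the test set $S'$ are independent, and each has $n$ i.i.d. samples.

**Distributed setup.** A model $w=(w_e,w_d)$ consists of $K$ encoders and a decoder. On input $x_k$, client $k$ draws $U_k\sim P_{k,x_k}$ in a Euclidean space, independently of the other clients. Thus $U=(U_1,\dots,U_K)$ has law $P_x=\bigotimes_kP_{k,x_k}$. The decoder predicts $Y$ from $U$, possibly at random. The risk $\mathcal L(w)$ is its error probability.

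**Learning algorithm.** An algorithm $\mathcal A$ maps $S$ to a possibly random model $W$. We say that a random model has *deterministic encoders* if, for each of its realizations, $U_k=f_k(X_k)$ for all $k$. The quantizers $f_k$ may therefore be chosen jointly and at random, but they are fixed once training ends.

**Definition 1** (Conditionally symmetric prior [2]). A prior $\mathbf Q(\cdot\mid S,S',W_e)$ on the $2n$ latent vectors is *conditionally symmetric* if it is invariant under all label-preserving permutations of these vectors. It is *marginal-only* [1] if it is a product of $K$ such priors, one for each view.

**Description length.** List the samples of $(S,S')$ as $(x_i,y_i)$, $i\in[2n]$. Define
$$
\mathrm{MDL}(\mathbf Q)=\mathbb E\,D\Big(\bigotimes_{i\in[2n]}P_{x_i}\,\Big\|\,\mathbf Q\Big),
\qquad
\mathrm{mdl}_n(\mathcal A)=\min_{\mathbf Q}\frac{\mathrm{MDL}(\mathbf Q)}{2n},
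$$
where the minimum is over conditionally symmetric priors. The bound on the expected generalization error stated in [1], following [2], is
$$
\sqrt{\frac{2\,\mathrm{MDL}(\mathbf Q)+C+2}{n}}. \tag{2}
$$

**Rates.** For fixed encoders, let
$$
R(w_e)=I(X;U|Y),\qquad R_{\rm mar}(w_e)=\sum_kI(X_k;U_k|Y),\qquad R_{\rm vib}(w_e)=\sum_kI(X_k;U_k).
$$
Then $R\le R_{\rm mar}\le R_{\rm vib}$. The last quantity is the per-view VIB penalty with optimized priors. For deterministic encoders, each mutual information is an entropy of the latent variables. Finally, let $\bar P_c$ be the average of the $P_{x_i}$ with $y_i=c$, and put
$$
\hat R=\frac1{2n}\sum_{i\in[2n]}D(P_{x_i}\|\bar P_{y_i}).
$$

The following lemma, proved in Section IX, connects these quantities.

**Lemma 2.** *For every algorithm,*
$$
\tfrac12\,\mathbb E\hat R\le \mathrm{mdl}_n(\mathcal A)\le\mathbb E\hat R .
$$
*For fixed $\mu$ and $n\to\infty$, uniformly over algorithms, $\mathrm{mdl}_n(\mathcal A)=\mathbb E R(W_e)+o(1)$. If the minimum is restricted to marginal-only priors, it equals $\mathbb E R_{\rm mar}(W_e)+o(1)$.*

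## III. Deterministic encoders under joint priors

### A. Upper bound

**Theorem 3.** *For every $K$-view algorithm $\mathcal A$ there is an algorithm $\tilde{\mathcal A}$ with deterministic encoders, the same decoder, and the same expected empirical and population risks, such that*
$$
\mathrm{mdl}_n(\tilde{\mathcal A})\le 2\,\mathrm{mdl}_n(\mathcal A)+\sqrt{8K\,\mathrm{mdl}_n(\mathcal A)}.
$$
*Likewise, every model $w$ with $R(w_e)=r$ can be replaced by a random model $\tilde W$ with deterministic encoders, $\mathbb E\mathcal L(\tilde W)=\mathcal L(w)$, and $\mathbb ER(\tilde W_e)\le r+2\sqrt{Kr}$.*

The proof is in Section V. The bound has the form of the one in [15], with the number of encoders in place of the number of communicated bits. The latent dimension does not appear. For bounded $K$, it shows that whenever (2) vanishes for noisy encoders, it also vanishes for equally accurate quantizers.

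### B. Lower bound

The next result shows that the factor $\sqrt K$ cannot be avoided by redesigning the encoders, by choosing a better prior, or by accepting a larger risk.

**Theorem 4.** *There is an absolute constant $c_0>0$ with the following property. Let $N$ be a power of two with $2\le N\le K/32$. There is a task with $K+1$ views and $C\le 8K^3$ classes such that:*

**i.** *For every $\delta\in(0,1)$, there are fixed scalar Gaussian encoders of unit variance and a decoder with risk at most $\delta$. For every $n$, a prior with one Gaussian product per class gives*
$$
\frac{\mathrm{MDL}(\mathbf Q)}{2n}\le\frac{K\log(1/\delta)}{N^2}. \tag{3}
$$

**ii.** *Every algorithm with deterministic encoders and $\mathbb E\mathcal L(W)\le1/4$ satisfies*
$$
\mathrm{mdl}_n(\mathcal A)\ge c_0\min\Big\{\frac KN,\ \log\frac n{8K^3}\Big\}. \tag{4}
$$

*Moreover, there is a two-class task on the same views for which* **ii** *holds unchanged, and* **i** *holds with a Gaussian product mixture prior and an additional term $\log(4K^3)$ in (3).*

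The proof is in Section VI. A logarithmic term in (4) is unavoidable, since $\hat R\le\log(2n)$ for all encoders. Three choices of parameters are of interest.

**Tightness.** Fix $\delta=1/8$ and let $n\to\infty$. The right-hand side of (3) is $r\asymp K/N^2$, and that of (4) is of order $K/N\asymp\sqrt{Kr}$. Hence Theorem 3 has the optimal order for $1/K\lesssim r\lesssim K$. With two classes, it has the optimal order for $\log K\lesssim r\lesssim K$.

**A vanishing bound against a vacuous one.** Take $N\asymp K^{3/4}$, $\delta=1/K$ and $n=K^4$. The Gaussian encoders have risk at most $1/K$, and (2) is $O(K^{-1/4}\sqrt{\log K})$. For every algorithm with deterministic encoders and risk at most $1/4$, (2) is $\Omega(\sqrt{\log K})$. The obstruction comes from the distributed architecture. In this task $Y$ is a function of $X$, so a centralized quantizer has zero risk and zero description length.

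**An exponential gap with two classes.** Take $N\asymp\sqrt K$ and $\delta=1/K$, and let $n\to\infty$. The Gaussian encoders have $r=O(\log K)$, whereas accurate quantizers need $\Omega(\sqrt K)=e^{\Omega(r)}$. On this task there are error-free quantizers with $R_{\rm mar}=O(\sqrt K\log K)$; see Section VI. Thus, after optimizing the encoders, a joint prior saves quantizers at most a factor $O(\log K)$. The exponential saving is available only to noisy encoders.

**Remark 5** (Lossy bounds). The lossy bounds of [1] evaluate the description length at a surrogate encoder. Theorem 4 applies to such surrogates. On the tasks above, an accurate surrogate with small description length has to be noisy, and cannot be obtained by rounding the latent variables view by view.

## IV. Deterministic encoders under marginal-only priors

The exponential gap for two classes disappears when the views are described separately.

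**Theorem 6.** *There is an absolute constant $c_1$ such that the following holds for all $K$, all $\mu$, every model $w$, and every $\varepsilon\in(0,1]$. In each case below, there is a random model $\tilde W$ with deterministic encoders and $\mathbb E\mathcal L(\tilde W)\le\mathcal L(w)+\varepsilon$ that satisfies the stated bound.*

**i.** *For any number of classes, with $r=R_{\rm vib}(w_e)$,*
$$
\mathbb ER_{\rm vib}(\tilde W_e)\le c_1\frac{r(r+1)}{\varepsilon^3}.
$$

**ii.** *For two classes, with $r=R_{\rm mar}(w_e)$,*
$$
\mathbb ER_{\rm mar}(\tilde W_e)\le c_1\frac{(r+1)^2}{\varepsilon^5}.
$$

**Sketch of proof of Theorem 6.** The full argument is in Section VII. Simulating each encoder may cost of order $\sqrt{r_k}$ for a view of rate $r_k\ll 1$, so the encoders have to be changed.

*Step 1 (Pruning).* Each client discards the inputs on which its signal is more than $\Lambda$ times its average strength. Such inputs may occur somewhere in every sample. However, the decoder cannot tell where they occur, and $\log\Lambda=O((r+1)/\varepsilon)$ suffices to preserve the risk.

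*Step 2 (Rare strong messages).* A signal at squared Hellinger distance $d$ from the prior is replaced by about $1/d$ independent copies, sent with probability about $d$. Using Hardy's inequality, we show that this cannot increase the mean squared error of estimating any function of the input, under any input law. All views can therefore be replaced without accumulating errors.

*Step 3 (Derandomization).* Only $O(r/\varepsilon^2)$ messages are now sent on average. Announcing each of them costs about $\log\Lambda$, and the product of these two quantities gives the bound. $\square$

The quadratic dependence cannot be improved.

**Theorem 7.** *For every integer $s\ge2$, there is a two-class task and a model of risk zero with $R_{\rm vib}=r:=2s\log2$, such that every random model $W$ with deterministic encoders and $\mathbb E\mathcal L(W)\le1/4$ has $\mathbb ER_{\rm mar}(W_e)\ge r^2/12$.*

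Since $R_{\rm mar}\le R_{\rm vib}$, this matches both parts of Theorem 6 for fixed $\varepsilon\le1/4$. The proof is in Section VIII.

Theorem 6 is an existence result: its quantizers are built from $\mu$ and $w$. We do not claim that its powers of $\varepsilon$ are optimal. Some restriction on the number of classes is necessary in part **ii**, because the prior in (3) is marginal-only. We do not determine the dependence on $C$ for $C>2$.

## V. Proof of Theorem 3

We use the Poisson functional representation of [11]. As in [14], the encoder need not know the distribution used to describe its output. The code is adapted to the Poisson process, an idea also used in [13]. We claim no novelty for the single-encoder estimate below, and prove it in the form that we need.

Let $\lambda$ be a probability measure. A *seed* is a Poisson process $(\bar u_i,\tau_i)_{i\ge1}$ with intensity $\lambda\otimes\mathrm{Leb}_{(0,\infty)}$. For a law $P$ with density $p$ relative to $\lambda$, let $u(P)=\bar u_{i^*}$, where $i^*$ minimizes $\tau_i/p(\bar u_i)$.

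**Lemma 8.** *The point $u(P)$ has law $P$. For every probability measure $Q\ll\lambda$ and every $\theta>0$, there is a discrete law $\tilde Q$, depending only on $Q$, $\theta$ and the seed, such that for every $P\ll\lambda$,*
$$
\mathbb E\big[-\log\tilde Q(u(P))\big]\le(1+1/\theta)\,D(P\|Q)+\theta .
$$

*Proof.* By the mapping theorem, the points $(\bar u_i,\tau_i/p(\bar u_i))$ with $p(\bar u_i)>0$ form a Poisson process of intensity $P\otimes\mathrm{Leb}$. Hence $u(P)\sim P$, and $\tau_{i^*}/p(\bar u_{i^*})$ is standard exponential. Its logarithm has mean $-\gamma$, where $\gamma$ is Euler's constant.

Put $\alpha=\theta/(1+\theta)$ and let $q$ be the density of $Q$. Let $\tilde Q$ place mass $(q(\bar u_i)/\tau_i)^{1/\alpha}/Z$ at $\bar u_i$, where $Z$ is the normalizing sum and masses at equal points are added. Campbell's formula gives
$$
\mathbb Ee^{-tZ}=\exp\big(-\Gamma(1-\alpha)t^\alpha\big),\qquad t>0.
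$$
In particular, $0<Z<\infty$ almost surely. If $E$ is an independent standard exponential, the formula says that $\Gamma(1-\alpha)(E/Z)^\alpha$ is also standard exponential. Taking expected logarithms,
$$
\mathbb E\log Z=\frac{\log\Gamma(1-\alpha)+\gamma}{\alpha}-\gamma .
$$
We may assume $D(P\|Q)<\infty$. Keeping only the mass contributed by $i^*$, we obtain
$$
\mathbb E\big[-\log\tilde Q(u(P))\big]\le\frac{D(P\|Q)-\gamma}{\alpha}+\mathbb E\log Z=\frac{D(P\|Q)}\alpha+\frac{\log\Gamma(1-\alpha)-\gamma\alpha}{\alpha}.
$$
Finally, $1/\alpha=1+1/\theta$, and $\log\Gamma(1-\alpha)-\gamma\alpha=\sum_{j\ge2}\zeta(j)\alpha^j/j\le\alpha^2/(1-\alpha)=\alpha\theta$. $\square$

Given $W_e$, let $\lambda_k$ be the average of $P_{k,x_k}$ over the alphabet of view $k$. Draw an independent seed for each view, store it with the encoder, and set $f_k(x_k)=u(P_{k,x_k})$. For every fixed $x$, the vector $f(x)=(f_k(x_k))_k$ has law $P_x$ over the seeds. The expected error at every sample is therefore unchanged.

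Let $Q\ll\bigotimes_k\lambda_k$ be any joint law. Define a discrete law $\tilde Q$ sequentially: given $u_{<k}$, its $k$-th coordinate follows the code of Lemma 8 for $Q(\cdot\mid u_{<k})$ and seed $k$. For fixed $x$, the first $k-1$ coordinates of $f(x)$ are independent of seed $k$. Lemma 8 and the chain rule thus give
$$
\begin{aligned}
\mathbb E\big[-\log\tilde Q(f(x))\big]
&\le\sum_k\Big((1+1/\theta)\,\mathbb E_{U\sim P_x}D\big(P_{k,x_k}\|Q(\cdot\mid U_{<k})\big)+\theta\Big)\\
&=(1+1/\theta)\,D(P_x\|Q)+K\theta .
\end{aligned}\tag{5}
$$

Apply (5) to each $x_i$ with $Q=\bar P_{y_i}$. For the quantizers, $\hat R$ is the empirical entropy of the latent vector given the label, which is at most the average length of any class-dependent code. By Lemma 2,
$$
\mathrm{mdl}_n(\tilde{\mathcal A})\le\inf_{\theta>0}\big\{(1+1/\theta)\,\mathbb E\hat R+K\theta\big\}=\mathbb E\hat R+2\sqrt{K\,\mathbb E\hat R},
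$$
where $\hat R$ now refers to the original encoders. The first claim follows from $\mathbb E\hat R\le2\,\mathrm{mdl}_n(\mathcal A)$. For the second, apply (5) with $Q=P_{U|Y=y}$ and average over $(x,y)\sim\mu$. $\square$

## VI. Proof of Theorem 4

A quantizer that separates the ends of a path of length $N$ must cut one of its edges, so it cuts a random edge with probability at least $1/N$. A noisy encoder can spread the change along the path and pay $O(1/N^2)$ in divergence on each edge. The same quadratic gap underlies Raz's counterexample to strong parallel repetition [18]. We build a task that forces many clients to pay this cost at once.

**The task.** Let $q$ be the smallest power of two with $q\ge K$. Fix distinct $\xi_1,\dots,\xi_K\in\mathbb F_q$ and a map $\phi:\mathbb F_q\to[N]$ with fibers of equal size. Draw, independently and uniformly,
$$
J\in[K],\qquad A_1,A_2\in\mathbb F_q,\qquad B,E_1,\dots,E_K\in\{0,1\}.
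$$
The offsets $T_k=\phi(A_1+A_2\xi_k)$ are uniform on $[N]$ and pairwise independent. The views are
$$
X_0=(J,A_1,A_2),\qquad X_J=NB,\qquad X_k=T_k-E_k\quad\text{for }k\in[K]\setminus\{J\}.
$$
The label is $Y=(X_0,B)$, which is uniform on $C=2Kq^2\le8K^3$ classes. In the two-class task, the label is $B$.

**Gaussian encoders.** Let $a^2=8\log(1/\delta)$ and $U_k\sim\mathcal N(aX_k/N,1)$ for $k\in[K]$. Let $U_0$ have unit variance, with means far enough apart that $X_0$ is recovered with error at most $\delta/2$. The decoder recovers $X_0$ and compares $U_J$ with $a/2$. This comparison errs with probability at most $\frac12e^{-a^2/8}=\delta/2$.

For each class, use the product of unit-variance Gaussians that has the correct means in views $0$ and $J$, and mean $a(T_k-\frac12)/N$ in each other view $k$. Use it independently across samples. The divergence of every sample is $(K-1)a^2/(8N^2)$, which proves (3).

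In the two-class task, take the uniform mixture of these products over the $Kq^2\le4K^3$ values of $X_0$. Keeping only the correct component shows that the divergence increases by at most $\log(4K^3)$.

**Accurate quantizers cut many edges.** Given $W$, let $\mathcal K=\{k\in[K]:f_k(0)\ne f_k(N)\}$ and $\kappa=|\mathcal K|/K$. Conditionally on any value of $X_0$ with $J\notin\mathcal K$, the vector $U$ is independent of $B$. Hence $\mathcal L(W)\ge(1-\kappa)/2$ in both tasks. It follows that $\mathbb E\kappa\ge1/2$, and so $\mathbb P(\kappa\ge1/4)\ge1/3$.

Fix $W$ with $\kappa\ge1/4$. For each $k\in\mathcal K$, choose $t_k\in[N]$ with $f_k(t_k-1)\ne f_k(t_k)$. For a test sample, let $Z=|\{k\in\mathcal K:T_k=t_k\}|$, which is a function of its class $(X_0,B)$. Then
$$
z:=\mathbb EZ=\kappa K/N\ge8,\qquad \operatorname{Var}Z\le z,
$$
by pairwise independence. By Chebyshev's inequality, $Z\ge z/2$ with probability at least $1/2$. In that case $Z-1\ge z/4\ge K/(16N)$.

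Given the class, $U$ determines at least $Z-1$ of the independent fair bits $E_k$. Therefore, with probability at least $1/6$ over $W$ and the class of the first test sample, the following event $\mathcal E$ occurs: in that class, every value of $U$ has probability at most $e^{-\eta}$, where $\eta=K\log2/(16N)$.

**Bounding the description length.** For a test sample $i$, let $n_i$ be the number of test samples in its class. Let $n_i'$ be the number of those that also have the same latent vector. We drop the training terms from $\hat R$. Since $\sum_iD(P_i\|Q)$ is minimized when $Q$ is the average of the $P_i$,
$$
2n\hat R\ge\sum_{i\text{ in the test set}}\log\frac{n_i}{n_i'}. \tag{6}
$$
For the same reason, splitting classes can only decrease $\hat R$. Thus (6), with the counts still taken over the classes $(X_0,B)$, also holds for the two-class task.

Condition on $W$ and on the classes of all test samples. On $\mathcal E$, Jensen's inequality gives
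$$
\mathbb E\log\frac{n_1}{n_1'}\ge-\log\Big(\frac1{n_1}+\Big(1-\frac1{n_1}\Big)e^{-\eta}\Big)\ge\frac13\min\{\eta,\log n_1\}.
$$
For the last step, note that the middle expression is concave and nondecreasing in $\eta$, and vanishes at $\eta=0$. At $\eta=\log n_1$ it equals $\log(n_1^2/(2n_1-1))$, which is at least $\frac13\log n_1$ for every integer $n_1\ge1$.

The variable $n_1-1$ is $\mathrm{Binomial}(n-1,1/C)$ and is independent of $\mathcal E$. Its median is at least $\lfloor(n-1)/C\rfloor$, so $n_1\ge n/C$ with probability at least $1/2$. Combining these facts with (6) and Lemma 2,
$$
\mathrm{mdl}_n(\mathcal A)\ge\frac14\,\mathbb E\log\frac{n_1}{n_1'}\ge\frac1{144}\min\Big\{\eta,\log\frac nC\Big\},
$$
which proves (4). $\square$

The error-free quantizers mentioned in Section III are $f_0(x)=x$ and $f_k(x)=\mathbf 1\{x=N\}$. Since $\mathbb P(X_k=N\mid B)\le1/N$, their marginal rate is $O(\log K+(K/N)\log N)$.

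## VII. Proof of Theorem 6

We first prove part **i** with excess risk $5\varepsilon$; rescaling $\varepsilon$ then gives the statement. Discard inputs of probability zero. Let $Q_k$ be the law of $U_k$, and put
$$
r_k=I(X_k;U_k),\qquad d_k(x_k)=h^2(P_{k,x_k},Q_k).
$$
Then $\sum_kr_k=r$, and $\mathbb Ed_k(X_k)\le r_k$ by (1). Set
$$
M=e^{(r+1)/\varepsilon},\qquad \Lambda=\frac{81(r+1)M^2}{\varepsilon^4},\qquad\text{so that}\qquad\log\Lambda\le\frac{12(r+1)}\varepsilon. \tag{7}
$$

**Step 1: Pruning.** Define
$$
P'_{k,x_k}=\begin{cases}P_{k,x_k}&\text{if }d_k(x_k)\le\Lambda r_k,\\ Q_k&\text{otherwise,}\end{cases}
$$
and let $U'\sim P'_X=\bigotimes_kP'_{k,X_k}$. We show that some decoder has risk at most $\mathcal L(w)+4\varepsilon$ on $U'$.

For a fixed set $T\subseteq[K]$, let $\Phi_T$ be the Markov kernel that redraws the coordinates $k\in T$ independently from $Q_k$. Put $\rho_T=(\sum_{k\in T}r_k)^{1/2}$. By (1) and Jensen's inequality, $\mathbb E\,\mathrm{TV}(P_X,\Phi_TP_X)\le\rho_T$. Hence
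$$
\mathrm{TV}(P_{Y,U},\Phi_TP_{Y,U})\le\rho_T,\qquad\mathrm{TV}(P_U,\Phi_TP_U)\le\rho_T. \tag{8}
$$
Let $T(x)=\{k:d_k(x_k)>\Lambda r_k\}$, so that $P'_x=\Phi_{T(x)}P_x$. By Markov's inequality, $\mathbb P(k\in T(X))\le1/\Lambda$. Therefore
$$
\mathbb E\rho_{T(X)}\le\sqrt{r/\Lambda}. \tag{9}
$$

Let $\delta(x)$ be the total mass of $(P_x-MP_U)_+$, and let $\iota=\log\frac{dP_X}{dP_U}(U)$. We have $\mathbb E\iota=I(X;U)\le r$ and $\mathbb E\iota_-\le\mathbb Ee^{-\iota}\le1$. Thus
$$
\mathbb E\delta(X)\le\mathbb P(\iota>\log M)\le\frac{r+1}{\log M}=\varepsilon. \tag{10}
$$

Next we smooth the Bayes decoder. Let $p(u)$ be the posterior vector of $Y$ given $U=u$. Let $g(u)$ be the Euclidean projection of $p(u)/\varepsilon$ onto the probability simplex, and consider the decoder that outputs $y$ with probability $g_y(u)$. The vector $g(u)$ maximizes $\langle v,p(u)\rangle-\frac\varepsilon2\|v\|_2^2$ over the simplex. Hence $\langle g,p\rangle\ge\max_yp_y-\varepsilon/2$, and this decoder has risk at most $\mathcal L(w)+\varepsilon/2$ on $U$.

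Define $p^T$ and $g^T$ in the same way, using only the coordinates of $U$ outside $T$. Since projections are contractions,
$$
|g_y-g_y^T|\le\psi_T:=\min\{1,\|p-p^T\|_1/\varepsilon\}\qquad\text{for all }y.
$$
We have $P_{Y,U}=p\cdot P_U$ and $\Phi_TP_{Y,U}=p^T\cdot\Phi_TP_U$. The triangle inequality and (8) therefore give $\int\|p-p^T\|_1\,dP_U\le4\rho_T$. Using (8) once more,
$$
\int\psi_T\,dP_U\le\frac{4\rho_T}\varepsilon,\qquad\int\psi_T\,d\Phi_TP_U\le\frac{5\rho_T}\varepsilon .
$$

Now fix $(x,y)$ and take $T=T(x)$. The function $g^T_y$ has the same integral under $P_x$ and $P'_x$. Moreover, $P_x\le MP_U$ up to a measure of mass $\delta(x)$, and hence $P'_x\le M\Phi_TP_U$ up to a measure of the same mass. It follows that
$$
\Big|\int g_y\,d(P_x-P'_x)\Big|\le\int\psi_T\,d(P_x+P'_x)\le2\delta(x)+\frac{9M\rho_{T(x)}}\varepsilon .
$$
By (7), (9) and (10), the right-hand side has mean at most $3\varepsilon$. Writing $G(x)=\int g\,dP'_x$, we conclude that
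$$
1-\mathbb EG_Y(X)\le\mathcal L(w)+4\varepsilon. \tag{11}
$$

**Step 2: Rare strong messages.** Consider any channel $x\mapsto P_x$ on a finite input set, with output $U$, and any reference law $Q$. Put $d(x)=h^2(P_x,Q)$. The *level* of $x$ is
$$
\ell(x)=\min\{j\in\{0,1,\dots\}:d(x)>2^{-j}/100\},
$$
with $\ell(x)=\infty$ if $d(x)=0$. Draw an independent threshold $J\in\{0,1,\dots\}$ with $\mathbb P(J\ge j)=2^{-j}$. The *sparse version* of the channel outputs
$$
V=\begin{cases}(J,\varnothing)&\text{if }\ell(x)>J,\\ \big(J,\ \ell(x),\ 100\cdot2^{\ell(x)}\text{ independent draws from }P_x\big)&\text{if }\ell(x)\le J.\end{cases}
$$
In the second case we say that the channel *fires*. Write $\mathrm{mmse}(F\mid V)=\mathbb E\big(F(X)-\mathbb E[F(X)\mid V]\big)^2$.

**Lemma 9.** *For every law of $X$ and every real function $F$, we have $\mathrm{mmse}(F\mid V)\le\mathrm{mmse}(F\mid U)$.*

The proof is in Section X. This is a comparison in the spirit of the less-noisy order [19], [21], and of the domination of a channel by an erasure channel [20]. Here the probability of sending a message adapts to the input, so that it is controlled by the average divergence from $Q$.

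Take $s=\lceil\varepsilon^{-2}\rceil$ conditionally independent copies of $U'$. The average of $g$ over these copies estimates $G(X)$ with mean squared Euclidean error at most $1/s\le\varepsilon^2$.

Replace the $sK$ coordinates one at a time by independent sparse versions, using the reference $Q_k$ for view $k$. At each replacement, condition on all the other outputs. This changes the law of $X$ but not the channel being replaced, so Lemma 9 applies to each coordinate of $G$. Let $\hat G$ be the conditional expectation of $G(X)$ given all $sK$ sparse outputs. We obtain
$$
\mathbb E\|\hat G-G(X)\|_2^2\le\varepsilon^2 .
$$
The vector $\hat G$ lies in the simplex. By (11), the decoder that samples from it has risk at most $\mathcal L(w)+5\varepsilon$.

**Step 3: Derandomization.** Draw all thresholds in advance and store them in the model. For each view, copy and level, generate the block of draws by Lemma 8, with an independent seed that is also stored in the model. The encoders are now deterministic, and the expected risk is unchanged.

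Fix a view $k$ and one of its $s$ copies. Here $d$ and $\ell$ refer to $P'_{k,\cdot}$, so that $d\le\Lambda r_k$ and $\mathbb Ed(X_k)\le r_k$. Input $x$ fires with probability $2^{-\ell(x)}\le100\,d(x)$. We bound the output entropy, given the threshold and the seeds, by the length of a three-part code.

*The firing indicator.* Let $\pi(J)=\mathbb P(\ell(X_k)\le J\mid J)$. Then
$$
\mathbb E\pi(J)\le100\,r_k,\qquad\mathbb P(\pi(J)>0)=\max_x2^{-\ell(x)}\le100\,\Lambda r_k .
$$
A bit of mean $\pi$ has entropy at most $\pi\log(e/\pi)\le\pi\log\Lambda+\Lambda^{-1}\mathbf 1\{\pi>0\}$. The expected cost is therefore at most $100\,r_k(\log\Lambda+1)$.

*The level.* If the channel fires, describe $\ell$ with length $(J-\ell+1)\log2$. These lengths satisfy Kraft's inequality. Given the input and the event of firing, the mean length is $2\log2$.

*The draws.* Use Lemma 8 with $\theta=1$ and the corresponding product of copies of $Q_k$. Given the input $x$ and the event of firing, the mean length is at most $200\cdot2^{\ell(x)}D(P'_{k,x}\|Q_k)+1$.

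For input $x$, the last two parts together cost at most
$$
100\,d(x)(2\log2+1)+200\,D(P'_{k,x}\|Q_k)\le440\,D(P_{k,x}\|Q_k).
$$
Summing over copies and views, and using (7),
$$
\mathbb ER_{\rm vib}(\tilde W_e)\le s\,r\,(100\log\Lambda+540)\le3500\,\frac{r(r+1)}{\varepsilon^3}.
$$
This proves part **i**.

**Step 4: Two classes.** Now let $r_k=I(X_k;U_k|Y)$. We may assume that both class probabilities $p_1,p_2$ are positive. Let $Q_{k,1},Q_{k,2}$ be the class-conditional laws of $U_k$, and put $\Delta_k=h^2(Q_{k,1},Q_{k,2})$.

Suppose first that $\Delta_k>4r_k/\varepsilon$ for some $k$. Let client $k$ output the class $y$ for which $Q_{k,y}$ is nearest to $P_{k,X_k}$ in Hellinger distance, and let all other clients output constants. An error requires $h^2(P_{k,X_k},Q_{k,Y})\ge\Delta_k/4$. By (1) and Markov's inequality, this has probability at most $4r_k/\Delta_k<\varepsilon$. The rate is at most $\log2$, so the claim holds.

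Otherwise $\Delta_k\le4r_k/\varepsilon$ for all $k$. Let $q_1,q_2$ be densities of $Q_{k,1},Q_{k,2}$. Bounding $D$ by the $\chi^2$-divergence,
$$
I(Y;U_k)\le p_1p_2\int\frac{(q_1-q_2)^2}{p_1q_1+p_2q_2}\le\Delta_k ,
$$
because $p_1p_2(\sqrt{q_1}+\sqrt{q_2})^2\le p_1q_1+p_2q_2$ by the Cauchy-Schwarz inequality. Hence
$$
R_{\rm vib}(w_e)=\sum_k\big(r_k+I(Y;U_k)\big)\le5r/\varepsilon .
$$
Part **ii** now follows from part **i** and $R_{\rm mar}\le R_{\rm vib}$. $\square$

## VIII. Proof of Theorem 7

Let $N=2^s$. Draw $A$ uniformly from $[N]$, and independent fair bits $B_1,\dots,B_s$. The label is $Y=B_1\oplus\dots\oplus B_s$. There is a view $X_0=A$, and for each $(a,i)\in[N]\times[s]$ a view
$$
X_{a,i}=\begin{cases}B_i&\text{if }a=A,\\ \star&\text{otherwise.}\end{cases}
$$

**Noisy encoders.** Each client forwards its view, except that $\star$ is replaced by a fresh fair bit. The decoder reads $A$ and adds the bits of group $A$, so the risk is zero. Each view $(a,i)$ has mutual information $(\log2)/N$ with its output. Hence $R_{\rm vib}=\log N+s\log2=r$.

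**Quantizers.** Call a group $a$ *complete* if $f_{a,i}(0)\ne f_{a,i}(1)$ for all $i$, and let $\kappa$ be the fraction of complete groups. Conditionally on any incomplete value of $A$, the latent vector is independent of $Y$. Hence $\mathcal L(W)\ge(1-\kappa)/2$, and $\mathbb E\kappa\ge1/2$.

In each view of a complete group, one of the two bits is mapped to a value taken by neither the other bit nor $\star$. Since $s\ge2$, each single view is independent of $Y$. That value therefore has probability $1/(2N)$ in each class, and $H(U_{a,i}|Y)\ge\log(2N)/(2N)$. Summing over the $\kappa Ns$ views in complete groups,
$$
\mathbb ER_{\rm mar}(W_e)\ge\frac{s\log(2N)}4\ge\frac{s^2\log2}4=\frac{r^2}{16\log2}\ge\frac{r^2}{12}.\qquad\square
$$

## IX. Proof of Lemma 2

Fix $(S,S',W_e)$. Let $\Pi$ be a uniform label-preserving permutation of $[2n]$. Given $\Pi$, draw $\mathbf U\sim\bigotimes_iP_{x_{\Pi(i)}}$, and let $P^{\rm sym}$ be the law of $\mathbf U$. For a conditionally symmetric $\mathbf Q$,
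$$
D\Big(\bigotimes_iP_{x_i}\Big\|\mathbf Q\Big)=\mathbb E_\Pi D\Big(\bigotimes_iP_{x_{\Pi(i)}}\Big\|\mathbf Q\Big)=I(\Pi;\mathbf U)+D(P^{\rm sym}\|\mathbf Q).
$$
The minimum is therefore $I(\Pi;\mathbf U)$, attained at $P^{\rm sym}$. The choice $\mathbf Q=\bigotimes_i\bar P_{y_i}$ shows that it is at most $2n\hat R$.

For the lower bound we use the permanent inequality of Carlen, Lieb and Loss [22]. It states that, for a uniform permutation $\pi$ of $[m]$ and nonnegative functions $a_1,\dots,a_m$ on $[m]$,
$$
\mathbb E\prod_ia_i(\pi(i))\le\prod_i\Big(\frac1m\sum_ja_i(j)^2\Big)^{1/2}.
$$
Let $\nu$ be any law on permutations, with coordinate marginals $\nu_i$. Taking $a_i=\sqrt{m\nu_i}$ and applying the Donsker-Varadhan inequality gives
$$
\tfrac12\sum_iD(\nu_i\|\mathrm{Unif})\le D(\nu\|\mathrm{Unif}).
$$
The restrictions $\Pi_c$ of $\Pi$ to the classes are independent. Applying the last inequality to their posterior laws, we get
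$$
I(\Pi;\mathbf U)\ge\sum_cI(\Pi_c;\mathbf U)\ge\frac12\sum_iI(\Pi(i);\mathbf U)\ge\frac12\sum_iI(\Pi(i);\mathbf U_i)=n\hat R .
$$

For the asymptotic claim, let $\mathcal X$ be the alphabet of $X$. The law $\bigotimes_i\bar P_{y_i}$ arises by sampling the inputs with replacement within each class. By the method of types, this reproduces the original counts with probability at least $(2n+1)^{-C|\mathcal X|}$. Conditionally on that event, the output has law $P^{\rm sym}$. Hence $P^{\rm sym}\le(2n+1)^{C|\mathcal X|}\bigotimes_i\bar P_{y_i}$, and
$$
I(\Pi;\mathbf U)\ge2n\hat R-C|\mathcal X|\log(2n+1).
$$
Now $\hat R$ is $H(X|Y)-H(X|U,Y)$ evaluated at the empirical law of the $2n$ samples. Conditional entropies of $X$ are continuous in total variation, with a modulus that depends only on $|\mathcal X|$. Thus $\mathbb E|\hat R-R(W_e)|\to0$ uniformly over algorithms. For marginal-only priors the divergence is a sum over the views, and the same argument applies to each term. $\square$

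## X. Proof of Lemma 9

The output $V$ always reveals whether $\ell(X)=0$, and in that case it contains a draw from $P_X$. Revealing this indicator to the observer of $U$ can only decrease that observer's error. It therefore suffices to treat input laws under which $\ell:=\ell(X)\ge1$. Assume also that $\mathbb EF=0$.

Put $\varphi(u)=\mathbb E[F\mid U=u]$ and
$$
\sigma^2=\mathbb E\varphi(U)^2,\qquad \sigma_V^2=\mathbb E\big(\mathbb E[F\mid V]\big)^2 .
$$
We must show that $\sigma\le\sigma_V$. Define
$$
a(x)=\int\varphi\,dP_x,\qquad b(x)=\Big(\int\varphi^2\,dP_x\Big)^{1/2},
$$
so that $\mathbb E[Fa]=\mathbb Eb^2=\sigma^2$. Factoring a difference of densities as $(\sqrt p-\sqrt{p'})(\sqrt p+\sqrt{p'})$ and applying the Cauchy-Schwarz inequality,
$$
|a(x)-a(x')|\le h(P_x,P_{x'})\,\big(b(x)+b(x')\big).
$$
An input of level at least $j\ge1$ has $d(x)\le2^{1-j}/100$. By the triangle inequality for $h$, it follows that
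$$
|a(x)-a(x')|\le\sqrt{0.08\cdot2^{-j}}\,\big(b(x)+b(x')\big)\qquad\text{whenever }\ell(x),\ell(x')\ge j. \tag{12}
$$

**Decomposition.** Let $\mathcal F_j$ be the $\sigma$-field generated by $\min\{\ell,j+1\}$; note that $\mathcal F_0$ is trivial. For $j\ge1$, write $\nabla_jF=\mathbb E[F\mid\mathcal F_j]-\mathbb E[F\mid\mathcal F_{j-1}]$ and
$$
F_j=(F-\mathbb E[F\mid\ell])\,\mathbf 1\{\ell=j\}.
$$
Let $\hat F_j$ be the conditional expectation of $F_j$ given $\ell$ and $100\cdot2^j$ independent draws from $P_X$. All the sums below have finitely many nonzero terms, and norms are in $L^2$.

Given $J$, we have $\mathbb E[F\mid V]=\sum_{j=1}^J(\nabla_jF+\hat F_j)$, and these terms are orthogonal. Hence
$$
\sigma_V^2=\sum_{j\ge1}2^{-j}\big(\|\nabla_jF\|^2+\|\hat F_j\|^2\big). \tag{13}
$$
On $\{\ell=\infty\}$ we have $P_X=Q$, so $a$ is constant there. Consequently,
$$
\sigma^2=\mathbb E[Fa]=\sum_{j\ge1}\mathbb E[\nabla_jF\,\nabla_ja]+\sum_{j\ge1}\mathbb E[F_ja]. \tag{14}
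$$

**Within a level.** Let $\bar\varphi$ be the average of $\varphi$ over the $100\cdot2^j$ draws. Its conditional mean given $X$ is $a(X)$. Applying (12) to two independent inputs of level $j$ gives
$$
\operatorname{Var}(a\mid\ell=j)\le0.16\cdot2^{-j}\,\mathbb E[b^2\mid\ell=j].
$$
Adding the sampling variance, we get $\operatorname{Var}(\bar\varphi\mid\ell=j)\le0.17\cdot2^{-j}\,\mathbb E[b^2\mid\ell=j]$. Since $\hat F_j$ is centered and vanishes outside $\{\ell=j\}$,
$$
\mathbb E[F_ja]=\mathbb E[\hat F_j\bar\varphi]\le2^{-j/2}\|\hat F_j\|\,\big(0.17\,\mathbb E[b^2\mathbf 1\{\ell=j\}]\big)^{1/2}. \tag{15}
$$

**Between levels.** Let $\nu_j,\nu_{>j},\nu_{\ge j}$ be the probabilities of $\{\ell=j\}$, $\{\ell>j\}$ and $\{\ell\ge j\}$. Use the same subscripts for the conditional means of $a$ and $b$ on these events. We omit indices with $\nu_j\nu_{>j}=0$, for which $\nabla_ja=0$. With $\omega_j=\nu_j\nu_{>j}/\nu_{\ge j}$, averaging (12) gives
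$$
2^j\|\nabla_ja\|^2=2^j\omega_j(a_j-a_{>j})^2\le0.16\,\omega_j\,(b_j^2+b_{>j}^2).
$$
Since $\omega_j\le\nu_j$, Jensen's inequality gives $\sum_j\omega_jb_j^2\le\sigma^2$.

For the other sum, realize $X$ on $[0,1]$ so that $\ell$ is nonincreasing, and let $\beta(t)=\int_0^tb$. Then $b_{>j}=\beta(\nu_{>j})/\nu_{>j}$. Since $\beta$ is nondecreasing,
$$
\omega_jb_{>j}^2=\beta(\nu_{>j})^2\Big(\frac1{\nu_{>j}}-\frac1{\nu_{\ge j}}\Big)\le\int_{\nu_{>j}}^{\nu_{\ge j}}\frac{\beta(t)^2}{t^2}\,dt .
$$
These intervals have disjoint interiors. Hardy's inequality $\int_0^1(\beta(t)/t)^2dt\le4\int_0^1b^2$ [23] therefore gives $\sum_j\omega_jb_{>j}^2\le4\sigma^2$. Hence
$$
\sum_j2^j\|\nabla_ja\|^2\le0.8\,\sigma^2. \tag{16}
$$

**Conclusion.** Apply the Cauchy-Schwarz inequality to (14), and use (13), (15) and (16):
$$
\sigma^2\le\sigma_V\,\big(0.8\,\sigma^2+0.17\,\sigma^2\big)^{1/2}\le\sigma_V\,\sigma .
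$$
Thus $\sigma\le\sigma_V$. $\square$
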